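# Time-Domain Decomposition with Adversarial Virtual Controls for Nonlinear Mixed-Integer Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hante, Krug, and Schmidt split mixed-integer optimal control problems into virtual control problems on subintervals and proved, in the linear-quadratic case, that the jumps at the interfaces tend to zero. We show that this fails for nonlinear dynamics: for a scalar bilinear problem and any fixed penalty weight, the jumps between global solutions of these subproblems stay bounded away from zero, whatever the transmission data are. We then let the virtual controls maximize instead of minimize and grade their weights in time. We analyze this method for problems with a free terminal state, no state constraints, an arbitrary control set, and data that are twice differentiable in the state with uniform bounds. For suitable fixed parameters, it drives all jumps to zero from every admissible initial control. If the continuous-time subproblems are solved accurately enough, it reaches accuracy $\delta$ in Pontryagin's conditions within $O(\delta^{-2})$ parallel iterations, independently of the number of subintervals. No convexity, controllability, or second-order condition is needed.

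*Key words and phrases.* Mixed-integer optimal control, Time-domain decomposition, Virtual controls, Maximum principle, Scalability.

## 1. Problem Setting and Optimality Conditions

We study the nonlinear optimal control problem

$$
\begin{aligned}
\min\quad & J:=\varphi_0(x(t_0))+\int_{t_0}^{t_{\mathrm f}}L(x,u)\,\mathrm dt+\varphi_{\mathrm f}(x(t_{\mathrm f}))\\
\text{s.t.}\quad & \dot x=f(x,u),\quad u(t)\in U\quad\text{a.e. in }(t_0,t_{\mathrm f}),\\
& x(t_0)\in X_0
\end{aligned}
\tag{1}
$$

on a horizon of length $T=t_{\mathrm f}-t_0$, with measurable and essentially bounded controls. The nonempty sets $X_0\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ need not be convex or connected, so $U$ may encode integrality. The functions $f$ and $L$ may also depend on $t$, which we suppress. We write $|\cdot|$ for the Euclidean norm and the induced operator norms. The following assumption is in force throughout.

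**Assumption 1.** *The functions $f$, $L$, $\varphi_{\mathrm f}$ and their first two derivatives in $x$ are continuous. There is a constant $M$ that bounds each of*

$$
|f(0,u)|,\quad |f_x(x,u)|,\quad (1+|x|)\,|f_{xx}(x,u)|,\quad |L(0,u)|,\quad |L_x(0,u)|,\quad |L_{xx}(x,u)|,
$$

$$
|\varphi_{\mathrm f}(0)|,\quad |\nabla\varphi_{\mathrm f}(0)|,\quad |\nabla^2\varphi_{\mathrm f}(x)|,\quad |z|,\quad |\varphi_0(z)|
$$

*for all times and all $x\in\mathbb R^n$, $u\in U$, $z\in X_0$.*

If the data are smooth, $U$ and $X_0$ are compact, and the admissible trajectories stay in a bounded set, this can be arranged by a cut-off outside that set.

A *decision* is a pair $w=(z,u)$ of an initial state $z\in X_0$ and an admissible control. Let $\mathcal W$ be the set of decisions and $J^*:=\inf_{\mathcal W}J$. With the Hamiltonian $H(\lambda,x,u)=\langle\lambda,f(x,u)\rangle-L(x,u)$, each decision has a state $x^w$ and an adjoint $\lambda^w$ given by

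$$
\dot\lambda^w=-H_x(\lambda^w,x^w,u),\qquad \lambda^w(t_{\mathrm f})=-\nabla\varphi_{\mathrm f}(x^w(t_{\mathrm f})).
\tag{2}
$$

Pontryagin's maximum condition holds if and only if the *Pontryagin gap*

$$
\theta(w):=\sup_{v}\int_{t_0}^{t_{\mathrm f}}H(\lambda^w,x^w,v)-H(\lambda^w,x^w,u)\,\mathrm dt
\tag{3}
$$

is zero, where $v$ runs over the admissible controls. As in [5], $w$ is a *Pontryagin minimum* if, for every fixed $L^\infty$ bound on the change of the control, it is locally optimal with respect to the uniform distance of states and the $L^1$ distance of controls.

Building on work of Lagnese and Leugering [8], Hante, Krug, and Schmidt [5] replace such a problem by mixed-integer control problems on subintervals, which are solved in parallel and coupled by virtual controls. For linear dynamics, convex quadratic endpoint costs, and state-independent running costs, they prove that the jumps of states and adjoints tend to zero [5, Theorem 2]. They leave guarantees for nonlinear problems, convergence rates, and acceleration open.

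Related results for nonlinear problems rely on additional structure. Semilinear hyperbolic systems are treated in [7] under Lipschitz-type conditions on the nonlinearity. ParaOpt [4] applies an inexact Newton method to a smooth optimality system. Overlapping Schwarz methods converge locally under second-order and controllability conditions [13]. The globally convergent methods in [3, 12] decompose the Newton systems of smooth problems with continuous controls. Strong variation methods [11] do address the maximum condition, but they integrate the state and the adjoint over the whole horizon in every step.

Our main result, Theorem 2, gives a time-domain decomposition whose jumps tend to zero for every problem (1) satisfying Assumption 1, every partition, and every initial decision. Its parameters can be chosen in terms of $M$ and $T$ alone. If the subproblems are solved over all measurable controls with vanishing optimality gaps, the Pontryagin gap tends to zero as well. The complexity bound does not depend on the partition.

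The subproblems of [5] have to be changed for this, because Proposition 1 shows that no update rule can make their global solutions match. We reverse one sign, so that the virtual control becomes an adversary, and we grade the weights in time. The sum of the subproblem values is then an upper bound for the true cost of the assembled control. Minimizing this bound over the transmission data is an exact reformulation of (1) with finite weights (Theorem 1).

Two earlier ideas enter the construction. Quadratic auxiliary functions with exponential weights, chosen so that a trajectory maximizes an extended cost over the states, are the basis of the sequential method of Konnov and Krotov [6]; see also [15]. Interface values that combine state and adjoint and minimize a parallel cost are the intermediate targets of Maday, Salomon, and Turinici [10] for Schrödinger equations; see [9] for linear parabolic problems. To our knowledge, the min-max subproblems and the resulting theory for nonlinear dynamics and arbitrary control sets are new.

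Section 2 introduces the transmission conditions, and Section 3 the subproblems and the algorithm. Section 4 contains the convergence analysis. Section 5 presents the counterexamples and sharper rates for two special cases, and Section 6 concludes.

## 2. Time-Domain Decomposition with a Shared Transmission Condition

Let $K\ge1$, $t_0<t_1<\dots<t_{K+1}=t_{\mathrm f}$, and $\Delta_k:=t_{k+1}-t_k$. We allow the control $u_k$ on $[t_k,t_{k+1}]$ to be restricted to any nonempty class $\mathcal U_k$ of admissible controls. Then

$$
\mathcal W=X_0\times\mathcal U_0\times\dots\times\mathcal U_K,
$$

and $J^*$ and $\theta$ refer to this set. We speak of *resolution $N$* if each $\mathcal U_k$ consists of all $U$-valued functions that are constant on each of $N$ equal cells. Resolution $N=\infty$ means that there is no restriction. The differential equations are always solved exactly.

On the subintervals we consider

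$$
\begin{gathered}
\dot x_k=f(x_k,u_k),\qquad \dot\lambda_k=-H_x(\lambda_k,x_k,u_k),\qquad k=0,\dots,K,\\
x_0(t_0)=z,\qquad \lambda_K(t_{\mathrm f})=-\nabla\varphi_{\mathrm f}(x_K(t_{\mathrm f})).
\end{gathered}
\tag{4}
$$

In [5], these equations are closed with two data per interface,

$$
x_{k-1}(t_k)+\gamma\lambda_{k-1}(t_k)=\phi_{k-1,k},\qquad x_k(t_k)-\gamma\lambda_k(t_k)=\phi_{k,k-1}.
\tag{5}
$$

We use the same sign and the same datum on both sides. For parameters $\beta>0$ and $\gamma\in(0,1]$, let

$$
\Gamma(t):=\gamma e^{\beta(t-t_{\mathrm f})},\qquad \gamma_k:=\Gamma(t_k).
$$

Given $\xi=(\xi_1,\dots,\xi_K)\in\mathbb R^{nK}$, we require

$$
x_{k-1}(t_k)+\gamma_k\lambda_{k-1}(t_k)=\xi_k=x_k(t_k)+\gamma_k\lambda_k(t_k),\qquad k=1,\dots,K.
\tag{6}
$$

A single vector then describes both jumps at $t_k$:

$$
g_k:=\lambda_{k-1}(t_k)-\lambda_k(t_k),\qquad x_k(t_k)-x_{k-1}(t_k)=\gamma_kg_k.
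\tag{7}
$$

We measure transmission data in a discrete $H^1$ norm. Put $\omega_0=\omega_K=1$ and $\omega_k=\Delta_k$ for $0<k<K$. For $d\in\mathbb R^{nK}$ and $d_0:=0$, let

$$
\|d\|^2:=\sum_{k=0}^{K-1}\frac{|d_{k+1}-d_k|^2}{\omega_k},\qquad\text{so that}\qquad |d|_\infty:=\max_k|d_k|\le\sqrt{1+T}\,\|d\|.
\tag{8}
$$

From the jumps we form the partial sums $s_0,\dots,s_K$, a direction $p\in\mathbb R^{nK}$, and the *residual* $r\ge0$ by

$$
s_k:=\sum_{j=k+1}^{K}g_j,\qquad p_k:=\sum_{j=0}^{k-1}\omega_js_j,\qquad r^2:=\sum_{k=0}^{K-1}\omega_k|s_k|^2.
\tag{9}
$$

Summation by parts gives $\langle g,d\rangle=\sum_{k=0}^{K-1}\langle s_k,d_{k+1}-d_k\rangle$. Hence $r$ is the dual norm of $g$, and

$$
\langle g,p\rangle=\|p\|^2=r^2.
\tag{10}
$$

## 3. Adversarial Virtual Control Problems and the Iterative Procedure

Fix a decision $w$. For the trajectory on $[t_k,t_{k+1}]$ with control $u_k$ and initial value $a$, let $\Phi_k(a)$ be its final value and $J_k(a)$ its running cost. For $k\ge1$, we start this trajectory at $\xi_k+h_k$ with a *virtual control* $h_k\in\mathbb R^n$. The payoffs of the subintervals are

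$$
\begin{aligned}
G_0&:=\varphi_0(z)+J_0(z)+\frac{|\Phi_0(z)-\xi_1|^2}{2\gamma_1},\\
G_k&:=J_k(\xi_k+h_k)+\frac{|\Phi_k(\xi_k+h_k)-\xi_{k+1}|^2}{2\gamma_{k+1}}-\frac{|h_k|^2}{2\gamma_k},\qquad 0<k<K,\\
G_K&:=J_K(\xi_K+h_K)+\varphi_{\mathrm f}(\Phi_K(\xi_K+h_K))-\frac{|h_K|^2}{2\gamma_K}.
\end{aligned}
$$

The *adversarial virtual control problems* are

$$
\inf_{z\in X_0,\;u_0\in\mathcal U_0}G_0\qquad\text{and}\qquad \inf_{u_k\in\mathcal U_k}\ \sup_{h_k\in\mathbb R^n}G_k,\quad k=1,\dots,K.
\tag{11}
$$

In [5], by contrast, the term $|h_k|^2$ has a positive sign and $h_k$ is minimized.

With $G(\xi,h,w):=\sum_kG_k$, we define the energies

$$
\mathcal E(\xi,w):=\sup_hG(\xi,h,w),\qquad \mathcal E(\xi):=\inf_{w\in\mathcal W}\mathcal E(\xi,w).
\tag{12}
$$

Both optimizations separate over the subintervals. Thus $\mathcal E(\xi)$ is the sum of the values of the $K+1$ independent problems (11).

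For any $h$, let $x_k$ be the trajectories just described. Let $\lambda_k$ solve (4), with the terminal value prescribed by the left equation in (6) if $k<K$. The variational equation implies, for every solution of the adjoint equation,

$$
\lambda_k(t_k)=(\Phi_k')^\top\lambda_k(t_{k+1})-\nabla J_k,
\tag{13}
$$

where the derivatives are taken at $x_k(t_k)$. It follows that

$$
\nabla_{h_k}G=-\lambda_k(t_k)-\frac{h_k}{\gamma_k},\qquad \nabla_{\xi_k}G=\lambda_{k-1}(t_k)-\lambda_k(t_k).
\tag{14}
$$

Stationarity in $h_k$ is therefore the right equation in (6).

We will show that $G$ is strongly concave in $h$ for all data $\xi$ that occur in the iteration. Then (4) and (6) have exactly one solution for each $w$, and we denote its jumps and residual by $g(\xi,w)$ and $r(\xi,w)$. For $0<k<K$, Problem (11) becomes

$$
\begin{aligned}
\inf_{u_k\in\mathcal U_k}\quad&\int_{t_k}^{t_{k+1}}L(x_k,u_k)\,\mathrm dt+\frac{\gamma_{k+1}}2|\lambda_k(t_{k+1})|^2-\frac{\gamma_k}2|\lambda_k(t_k)|^2\\
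\text{s.t.}\quad&\dot x_k=f(x_k,u_k),\qquad\dot\lambda_k=-H_x(\lambda_k,x_k,u_k),\\
&x_k(t_j)+\gamma_j\lambda_k(t_j)=\xi_j,\qquad j=k,k+1.
\end{aligned}
\tag{15}
$$

The last subinterval is analogous. This is an ordinary mixed-integer optimal control problem with $2n$ states and the original controls, so no min-max solver is required.

> **Algorithm 1.** Time-Domain Decomposition with Adversarial Virtual Controls
>
> **Require:** A partition, parameters $\beta,\gamma,\tau>0$, and any decision $w^0\in\mathcal W$.
>
> 1. Set $\xi^1_k=x^{w^0}(t_k)+\gamma_k\lambda^{w^0}(t_k)$ for $k=1,\dots,K$.
> 2. **for** $\ell=1,2,\dots$ **do**
> 3. Solve the problems (11) for $\xi^\ell$ in parallel, possibly inexactly, to obtain $w^\ell\in\mathcal W$ with $\mathcal E(\xi^\ell,w^\ell)\le\mathcal E(\xi^\ell,w^{\ell-1})$.
> 4. Compute $p^\ell$ and $r_\ell$ from the jumps $g(\xi^\ell,w^\ell)$ by (9).
> 5. Set $\xi^{\ell+1}=\xi^\ell-\tau\gamma\,p^\ell$.
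> 6. **end for**

Step 3 only requires that the solver does no worse than its warm start. We write

$$
\mathcal E^\ell:=\mathcal E(\xi^\ell,w^\ell),\qquad \eta_\ell:=\mathcal E^\ell-\mathcal E(\xi^\ell),
$$

so $\eta_\ell$ is the sum of the optimality gaps of the subproblems. It can be made arbitrarily small even if the infima in (11) are not attained. Step 4 consists of two prefix sums, which have parallel depth $O(\log K)$. After Step 1, no differential equation is solved on the whole horizon.

## 4. Convergence Analysis for Nonlinear Problems

In this section, $C$ denotes positive constants that depend only on $M$ and $T$. By Gronwall's inequality, there is such a constant $R$ with

$$
|x^w(t)|+|\lambda^w(t)|\le R,\qquad |J(w)|\le R\qquad\text{for all }w\text{ and }t.
$$

**Definition 1.** *The transmission data of a decision $w$ are $\xi^w_k:=x^w(t_k)+\gamma_k\lambda^w(t_k)$. We also set $\Xi:=\{\xi\in\mathbb R^{nK}:|\xi|_\infty\le R+2\}$.*

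Note that $\Xi$ is convex and $|\xi^w|_\infty\le R$. We need the following bounds, which hold for all initial values and controls:

$$
\begin{gathered}
|\Phi_k'|\le e^{M\Delta_k},\qquad |\Phi_k'-I|\le C\Delta_k,\qquad (1+|\Phi_k|)\,|\Phi_k''|\le C\Delta_k,\\
|J_k''|\le C\Delta_k,\qquad |(\varphi_{\mathrm f}\circ\Phi_K)''|\le C.
\end{gathered}
\tag{16}
$$

Indeed, let $x$ be the trajectory starting at $a$. Since $|f|\le M(1+|x|)$, the quantities $1+|x(t)|$ and $1+|a|$ agree up to a factor $e^{MT}$. The variational equations

$$
\dot x_a=f_xx_a,\qquad \dot x_{aa}=f_xx_{aa}+f_{xx}[x_a,x_a]
$$

give the first two bounds and $|x_{aa}|\le C\Delta_k/(1+|a|)$. The remaining bounds follow from the chain rule, because $|L_x|$ and $|\nabla\varphi_{\mathrm f}|$ are at most $M(1+|x|)$.

The first lemma explains the grading of the weights.

**Lemma 1.** *There are $\beta,\Lambda>0$ and $\bar\gamma\in(0,1]$, depending only on $M$ and $T$, with the following property. Let $\gamma\le\bar\gamma$, $\xi\in\Xi$, $h\in\mathbb R^{nK}$, and $w\in\mathcal W$. Then the second derivative of $G$ with respect to $(\xi,h)$ in any direction $(d,\nu)$ satisfies*

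$$
D^2G(d,\nu)\le\frac\Lambda\gamma\|d\|^2-\frac1{2\gamma}\sum_{k=1}^K\omega_k|\nu_k|^2,\qquad
D^2G(0,\nu)\ge-\frac\Lambda\gamma\sum_{k=1}^K\omega_k|\nu_k|^2.
\tag{17}
$$

*Proof.* Let $0<k<K$ and $y:=d_k+\nu_k$. Since $\gamma_{k+1}/\gamma_k=e^{\beta\Delta_k}$, we have

$$
\begin{aligned}
\gamma_{k+1}D^2G_k={}&|\Phi_k'y-d_{k+1}|^2-e^{\beta\Delta_k}|\nu_k|^2\\
&+\langle\Phi_k-\xi_{k+1},\Phi_k''[y,y]\rangle+\gamma_{k+1}J_k''[y,y].
\end{aligned}
\tag{18}
$$

By (16), $|\xi_{k+1}|\le R+2$, and $\gamma_{k+1}\le1$, the second line has absolute value at most $C\Delta_k|y|^2$. Moreover,

$$
|\Phi_k'y-d_{k+1}|\le(1+C\Delta_k)|\nu_k|+\big(|d_{k+1}-d_k|+C\Delta_k|d_k|\big).
$$

We square this using $(a+b)^2\le(1+\Delta_k)a^2+(1+\Delta_k^{-1})b^2$ and $\Delta_k\le T$. This gives

$$
\gamma_{k+1}D^2G_k\le\big(1+C_1\Delta_k-e^{\beta\Delta_k}\big)|\nu_k|^2+C_1\Big(\frac{|d_{k+1}-d_k|^2}{\Delta_k}+\Delta_k|d_k|^2\Big),
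$$

where $C_1=C_1(M,T)$ does not depend on $\beta$. Choose $\beta:=C_1+1$. The coefficient of $|\nu_k|^2$ is then at most $-\Delta_k$.

For the two outer subintervals, (16) gives

$$
D^2G_0=\frac{|d_1|^2}{\gamma_1},\qquad \Big|D^2G_K+\frac{|\nu_K|^2}{\gamma_K}\Big|\le C_2\big(|d_K|^2+|\nu_K|^2\big)
$$

with $C_2=C_2(M,T)$. Take $\bar\gamma\le\min\{1,1/(2C_2)\}$. Summing over $k$ and using (8) and $\gamma e^{-\beta T}\le\gamma_k\le\gamma$ proves the first inequality in (17).

For the second, set $d=0$ and use

$$
|\Phi_k'\nu_k|^2\ge(1-C\Delta_k)|\nu_k|^2,\qquad e^{\beta\Delta_k}\le1+C\Delta_k
$$

in (18), together with the bound for $G_K$. □

From now on, $\beta$ and $\Lambda$ are fixed as in Lemma 1, and $\gamma\le\bar\gamma$. For $\xi\in\Xi$, the function $G$ is strongly concave in $h$ on the whole space, as announced in Section 3.

**Lemma 2.** *For all $\xi,\xi'\in\Xi$ and $w\in\mathcal W$,*

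$$
\mathcal E(\xi',w)\le\mathcal E(\xi,w)+\langle g(\xi,w),\xi'-\xi\rangle+\frac{\Lambda}{2\gamma}\|\xi'-\xi\|^2.
\tag{19}
$$

*Proof.* Let $h$ maximize $G(\xi,\cdot,w)$. At $(\xi,h)$ we have $\nabla_hG=0$ and, by (14), $\nabla_\xi G=g(\xi,w)$. For any $h'$, Taylor's formula along the segment to $(\xi',h')$ and (17) bound $G(\xi',h',w)$ by the right-hand side of (19). Take the supremum over $h'$. □

Next we compare the energy with the true cost.

**Lemma 3.** *We have $J(w)\le\mathcal E(\xi,w)$ for all $\xi$ and $w$. Moreover, there is $C_3=C_3(M,T)$ such that, for $\xi\in\Xi$,*

$$
\frac{|\xi-\xi^w|_\infty^2}{C_3\gamma}\le\mathcal E(\xi,w)-J(w)\le\frac\Lambda{2\gamma}\|\xi-\xi^w\|^2.
\tag{20}
$$

*Proof.* Choose $\bar h_k:=x^w(t_k)-\xi_k$. The trajectories $x_k$ then join to form $x^w$. The quadratic terms of neighboring payoffs cancel, so $G(\xi,\bar h,w)=J(w)$. This proves the first claim.

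Put $\pi_k:=(\xi_k-\xi_k^w)/\gamma_k$ and $\pi_{K+1}:=0$. At $h=\bar h$ we have

$$
\lambda_k(t_{k+1})=\lambda^w(t_{k+1})+\pi_{k+1},\qquad -\bar h_k/\gamma_k=\lambda^w(t_k)+\pi_k.
$$

Applying (13) to both $\lambda_k$ and $\lambda^w$ and using (14), we obtain

$$
b_k:=\nabla_{h_k}G(\xi,\bar h,w)=\pi_k-(\Phi_k')^\top\pi_{k+1}.
$$

If $\xi=\xi^w$, then $b=0$. Hence $\bar h$ is the maximizer, $\mathcal E(\xi^w,w)=J(w)$, and $g(\xi^w,w)=0$. Lemma 2 at $\xi^w$ now gives the upper bound in (20).

For the lower bound, we evaluate $G$ at $h_k=\bar h_k+\gamma b_k/(\Lambda\omega_k)$. The second inequality in (17) yields

$$
\mathcal E(\xi,w)\ge J(w)+\frac{\gamma}{2\Lambda}\sum_{k=1}^K\frac{|b_k|^2}{\omega_k}.
$$

Solving the recursion for $\pi$ backward and using the Cauchy–Schwarz inequality, we get

$$
|\pi|_\infty^2\le e^{2MT}\Big(\sum_{k=1}^K|b_k|\Big)^2\le e^{2MT}(1+T)\sum_{k=1}^K\frac{|b_k|^2}{\omega_k}.
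$$

The claim follows from $|\xi-\xi^w|_\infty\le\gamma|\pi|_\infty$. □

We decrease $\bar\gamma$ once more so that $2RC_3\bar\gamma\le1$. Since $J\ge-R$, the lower bound in (20) shows that

$$
\xi\in\Xi\ \text{ and }\ \mathcal E(\xi,w)\le R\qquad\Longrightarrow\qquad|\xi|_\infty\le R+1.
\tag{21}
$$

The next lemma shows that the residual controls the accumulated effect of all jumps, uniformly in the partition.

**Lemma 4.** *Let $\xi\in\Xi$, $w\in\mathcal W$, and $r=r(\xi,w)$. Let $(x,\lambda)$ be the piecewise continuous function formed by the solution of (4) and (6). Then*

$$
\|x-x^w\|_{L^2}+\gamma\|\lambda-\lambda^w\|_{L^2}+\|\xi-\xi^w\|\le C\gamma r.
$$

*Proof.* Let $s(t):=s_k$ on the $k$th subinterval. We have $|s_0|\le r$, $s_K=0$, and $\|s\|_{L^2}\le Cr$. The jump of $s$ at $t_k$ is $-g_k$. By (7), the functions

$$
y:=x-x^w+\Gamma s,\qquad \mu:=\lambda-\lambda^w-s
$$

have no jumps and are thus absolutely continuous.

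We have $|y(t_0)|\le\gamma r$ and $|\dot y|\le M|y|+C\gamma|s|$. Gronwall's inequality gives

$$
|y|\le C\gamma r,\qquad |x-x^w|+|\dot y|\le C\gamma(r+|s|).
$$

Within each subinterval,

$$
\dot\mu=-f_x(x,u)^\top(\lambda-\lambda^w)-\big(f_x(x,u)-f_x(x^w,u)\big)^\top\lambda^w+L_x(x,u)-L_x(x^w,u).
$$

Hence $|\dot\mu|\le M|\mu|+C(r+|s|)$. Also, $|\mu(t_{\mathrm f})|\le M|y(t_{\mathrm f})|\le Cr$. Gronwall's inequality backward in time gives

$$
|\mu|\le Cr,\qquad |\lambda-\lambda^w|+|\dot\mu|\le C(r+|s|).
$$

This proves the two $L^2$ bounds.

Finally, $\zeta:=y+\Gamma\mu$ satisfies $\zeta(t_k)=\xi_k-\xi_k^w$ by (6), as well as $|\zeta|\le C\gamma r$ and $|\dot\zeta|\le C\gamma(r+|s|)$. The Cauchy–Schwarz inequality on each subinterval gives

$$
\|\xi-\xi^w\|^2\le|\zeta(t_1)|^2+\|\dot\zeta\|_{L^2}^2\le C\gamma^2r^2.\qquad\square
$$

We call $(\xi,w)\in\Xi\times\mathcal W$ a *fixed point* if $w$ solves all problems (11) for $\xi$ and $g(\xi,w)=0$.

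**Theorem 1.** *Let Assumption 1 hold, and let $\beta$ and $\gamma\le\bar\gamma$ be as above. Then the following hold for every partition.*

*(a) We have $\inf_\xi\mathcal E(\xi)=J^*$.*

*(b) Suppose that $J(w)$ cannot be decreased by changing $(z,u_0)$ alone or any one $u_k$ alone. Then $(\xi^w,w)$ is a fixed point. In particular, this holds for every global minimum.*

*(c) Let $\xi$ be a local minimizer of $\mathcal E$ in the interior of $\Xi$, and let $w$ solve the problems (11) for $\xi$. Then $\xi=\xi^w$, and $w$ is a Pontryagin minimum of $J$ on $\mathcal W$.*

*Proof.* Part (a) follows from $\min_\xi\mathcal E(\xi,w)=J(w)$, which is contained in Lemma 3.

For (b), let $w'$ differ from $w$ only in the variables of one subproblem. Then

$$
\mathcal E(\xi^w,w')\ge J(w')\ge J(w)=\mathcal E(\xi^w,w).
$$

The contributions of all other subproblems cancel, so $w$ solves the one under consideration. We saw in the proof of Lemma 3 that $g(\xi^w,w)=0$.

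For (c), the point $\xi$ also minimizes $\mathcal E(\cdot,w)$ locally. Lemma 2 forces $g(\xi,w)=0$, and Lemma 4 gives $\xi=\xi^w$. If $z'\to z$ and $u'\to u$ in $L^1$, then $\xi^{w'}\to\xi^w$ by dominated convergence and Gronwall's inequality. For $w'=(z',u')$ close to $w$, we thus obtain

$$
J(w')=\mathcal E(\xi^{w'},w')\ge\mathcal E(\xi^{w'})\ge\mathcal E(\xi)=J(w).\qquad\square
$$

It remains to relate approximate fixed points to the maximum principle.

**Lemma 5.** *Let $\xi\in\Xi$, $w=(z,u)\in\mathcal W$, $r=r(\xi,w)$, and $\eta=\mathcal E(\xi,w)-\mathcal E(\xi)$. For all $z'\in X_0$,*

$$
\varphi_0(z')-\varphi_0(z)-\langle\lambda^w(t_0),z'-z\rangle\ge-\frac C\gamma|z'-z|^2-C\gamma r^2-\eta.
\tag{22}
$$

*If the controls have resolution $N\in\mathbb N\cup\{\infty\}$, then also*

$$
\theta(w)\le C\Big(r+\sqrt{\eta/\gamma}+\frac1{\gamma N}\Big).
\tag{23}
$$

For $r=\eta=0$, inequality (22) is the transversality condition at $t_0$ in proximal form. It implies the usual multiplier form if $\varphi_0$ is smooth and $X_0$ is given by regular equations.

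*Proof.* For every $w'=(z',u')\in\mathcal W$, we have $J(w)\le\mathcal E(\xi,w)\le\mathcal E(\xi,w')+\eta$. By (20) and Lemma 4,

$$
J(w)\le J(w')+\frac\Lambda\gamma\|\xi^{w'}-\xi^w\|^2+\kappa,\qquad \kappa:=C\gamma r^2+\eta.
\tag{24}
$$

Let $y:=x^{w'}-x^w$. Expanding $\varphi_{\mathrm f}$ and integrating $\frac{\mathrm d}{\mathrm dt}\langle\lambda^w,y\rangle$ with (2) gives

$$
\begin{aligned}
J(w')-J(w)\le{}&\varphi_0(z')-\varphi_0(z)-\langle\lambda^w(t_0),z'-z\rangle+M|y(t_{\mathrm f})|^2\\
&-\int_{t_0}^{t_{\mathrm f}}\Big(H(\lambda^w,x^{w'},u')-H(\lambda^w,x^w,u)-\langle H_x(\lambda^w,x^w,u),y\rangle\Big)\,\mathrm dt.
\end{aligned}
\tag{25}
$$

Wherever $u'=u$, the integrand has absolute value at most $C|y|^2$.

First take $u'=u$. The differences of the states and adjoints, and their time derivatives, are bounded by $C|z'-z|$. Hence $\|\xi^{w'}-\xi^w\|\le C|z'-z|$, and (22) follows from (24) and (25).

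For (23), fix an admissible control $v$ and let $D(t)$ be the integrand in (3). Note that $|D|\le C$. Let $\sigma\in(0,1]$, and let it be a multiple of $1/N$ if $N<\infty$. In each subinterval, choose a set $S_k$ of measure $\sigma\Delta_k$ on which $D$ is largest. If $N<\infty$, choose instead the $\sigma N$ cells with the largest integrals of $D$. Then $S:=\bigcup_kS_k$ satisfies

$$
\int_SD\,\mathrm dt\ge\sigma\int_{t_0}^{t_{\mathrm f}}D\,\mathrm dt.
$$

Define $w'\in\mathcal W$ by $z'=z$, $u'=v$ on $S$, and $u'=u$ elsewhere. By Gronwall's inequality, the differences of the states and adjoints are bounded by $C\sigma$, and their derivatives by $C(\sigma+\mathbf 1_S)$. Therefore $y+\Gamma(\lambda^{w'}-\lambda^w)$ is bounded by $C\sigma$ and changes by at most $C\sigma\Delta_k$ on the $k$th subinterval. This gives $\|\xi^{w'}-\xi^w\|\le C\sigma$.

On $S$, the integrand in (25) differs from $D$ by at most $C\sigma$. Consequently,

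$$
J(w')-J(w)\le-\sigma\int_{t_0}^{t_{\mathrm f}}D\,\mathrm dt+C\sigma^2.
$$

Inserting both estimates into (24) and taking the supremum over $v$ yields

$$
\theta(w)\le C\sigma/\gamma+\kappa/\sigma.
$$

If $\gamma\kappa\le1$, choose a permitted $\sigma$ between $\sqrt{\gamma\kappa}$ and $\sqrt{\gamma\kappa}+1/N$, letting $\sigma\to0$ if both vanish. This gives (23). If $\gamma\kappa>1$, then $\kappa/\gamma>1$, and (23) follows from $\theta\le C$. □

We can now prove the main result.

**Theorem 2.** *Let Problem (1) satisfy Assumption 1, and let $\beta,\Lambda,\bar\gamma$ be the constants above, which depend only on $M$ and $T$. Choose $0<\gamma\le\bar\gamma$ and $0<\tau\le1/\Lambda$. For every partition, all classes $\mathcal U_k$, and every $w^0\in\mathcal W$, Algorithm 1 is well defined and has the following properties.*

*(a) The residuals satisfy*

$$
\sum_{\ell=1}^\infty r_\ell^2\le\frac{2\,(J(w^0)-J^*)}{\tau\gamma}.
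$$

*In particular, for $k=1,\dots,K$ and $\ell\to\infty$,*

$$
x_k^\ell(t_k)-x_{k-1}^\ell(t_k)\to0,\qquad\lambda_k^\ell(t_k)-\lambda_{k-1}^\ell(t_k)\to0.
$$

*(b) The energies $\mathcal E^\ell$ are nonincreasing, and*

$$
J(w^\ell)\le\mathcal E^\ell\le J(w^\ell)+C\gamma r_\ell^2.
$$

*Hence the true costs $J(w^\ell)$ converge and never exceed $J(w^0)$.*

*(c) The iterates satisfy (22) and, for controls of resolution $N$, also (23), with $r=r_\ell$ and $\eta=\eta_\ell$. In particular, $\theta(w^\ell)\to0$ if $N=\infty$ and $\eta_\ell\to0$.*

*(d) Let $N=\infty$, $\delta>0$, and $\eta_\ell\le\gamma\delta^2$ for all $\ell$. Then some*

$$
\ell\le\Big\lceil\frac{4R}{\tau\gamma\delta^2}\Big\rceil
$$

*satisfies $r_\ell\le\delta$ and $\theta(w^\ell)\le C\delta$. This bound is independent of the partition.*

*Proof.* We show by induction that $\xi^\ell\in\Xi$ and $\mathcal E^\ell\le J(w^0)$. For $\ell=1$, this follows from $\xi^1=\xi^{w^0}$, Lemma 3, and Step 3.

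Assume it for $\ell$ and put $\xi(\sigma):=\xi^\ell-\sigma\gamma p^\ell$ for $\sigma\in[0,\tau]$. Whenever $\xi(\sigma)\in\Xi$, Lemma 2 and (10) give

$$
\mathcal E(\xi(\sigma),w^\ell)\le\mathcal E^\ell-\sigma\gamma r_\ell^2+\frac{\Lambda\sigma^2\gamma}2r_\ell^2\le\mathcal E^\ell-\frac{\sigma\gamma}2r_\ell^2\le R.
$$

By (21), the continuous function $\sigma\mapsto|\xi(\sigma)|_\infty$ therefore starts at a value at most $R+1$ and takes no value in $(R+1,R+2]$. It follows that $\xi^{\ell+1}=\xi(\tau)\in\Xi$. Step 3 now yields

$$
\mathcal E^{\ell+1}\le\mathcal E(\xi^{\ell+1},w^\ell)\le\mathcal E^\ell-\frac{\tau\gamma}2r_\ell^2,
\tag{26}
$$

which completes the induction.

By Lemma 3, $\mathcal E^\ell\ge J^*$. Summing (26) proves the bound in (a), and the jumps tend to zero by (7) and (9). Part (b) follows from (26), (20), and Lemma 4. Part (c) follows from Lemma 5 and (a). Finally, (d) follows from (a), (23), and $J(w^0)-J^*\le2R$. □

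**Remark 1.** As in [5, Theorem 2], we do not assert that the controls converge. For nonconvex $U$, Problem (1) need not have any decision with $\theta=0$, which is why the result is stated in terms of the gap. Also, the last term in (23) involves the number of cells per subinterval. Adding subintervals at fixed finite $N$ does not improve that term.

**Remark 2.** The prefix sums are needed only for uniformity in the partition. If we use $p:=\frac14(\min_k\omega_k)\,g$ instead, only neighbors communicate. This direction satisfies $\|p\|^2\le\langle g,p\rangle$, so the proof of (26) goes through with $\langle g,p\rangle$ in place of $r_\ell^2$. Hence $r_\ell\to0$, and (b) and (c) remain valid.

**Remark 3.** The constants do not depend explicitly on $n$. Moreover, if $A$ is skew-symmetric, the substitution $y=e^{-tA}x$ turns $\dot x=Ax+f(x,u)$ into a system that satisfies Assumption 1 with the same $M$. In these coordinates, all bounds are independent of $|A|$. This is relevant for space discretizations of semilinear wave equations.

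## 5. Case Studies

**5.1. Two Problems on Which Minimizing Virtual Controls Fail.** Both problems in this subsection satisfy Assumption 1, so Theorem 2 applies to them. We examine them under the method of [5]. Without running costs or terminal constraints, its last subproblem is

$$
\min_{u_K,h_K}\ \frac{|h_K|^2}{2\gamma}+\varphi_{\mathrm f}\big(\Phi_K(\phi_{K,K-1}+h_K)\big).
\tag{27}
$$

The first problem has a fixed initial value $z\in\mathbb R$ and reads

$$
\min\ x(1)\qquad\text{s.t.}\qquad\dot x=ux,\quad x(0)=z,\quad u(t)\in\{-1,1\}.
\tag{28}
$$

**Proposition 1.** *For every partition with $K\ge1$, every $\gamma>0$, and all transmission data, any global solutions of the virtual control problems of [5] for (28) satisfy*

$$
\sum_{k=1}^K|x_k(t_k)-x_{k-1}(t_k)|\ge e^{-1}\gamma\sinh\Delta_K-|z|.
$$

*Proof.* The smallest terminal value reachable from $a=x_K(t_K)$ is

$$
\min\{e^{\Delta_K}a,\;e^{-\Delta_K}a\}=a\cosh\Delta_K-|a|\sinh\Delta_K.
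$$

Put $c:=\phi_{K,K-1}-\gamma\cosh\Delta_K$. By (27), the value $a$ minimizes

$$
\frac{(a-c)^2}{2\gamma}-|a|\sinh\Delta_K.
$$

Every global minimizer has $|a|=|c|+\gamma\sinh\Delta_K$. On the other hand, $|\dot x_k|=|x_k|$ on each subinterval, so

$$
|a|\le e\Big(|z|+\sum_{k=1}^K|x_k(t_k)-x_{k-1}(t_k)|\Big).\qquad\square
$$

For $z=0$, no fixed $\gamma$, no partition, and no update rule can therefore make the jumps tend to zero. For given parameters, the obstruction persists for all small $z\neq0$, where the optimal control is unique and constant.

The second problem shows that refining the partition can also destroy convergence:

$$
\min\ -\tfrac12x(1)^2\qquad\text{s.t.}\qquad\dot x=0,\quad x(0)=0.
\tag{29}
$$

Here (27) is solvable for all data only if $\gamma<1$. The update of [5] is $\phi\mapsto\varepsilon\phi+(1-\varepsilon)\mathcal T\phi$, where $\mathcal T$ evaluates each left-hand side of (5) on the opposite side of the interface.

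**Proposition 2.** *For every $\gamma\in(0,1)$, there is $K_0$ such that the following holds for all $K\ge K_0$ and $\varepsilon\in(0,1)$. The method of [5], applied to (29), produces unbounded jumps for all initial transmission data outside a proper subspace.*

*Proof.* Write $a_k=\phi_{k,k-1}$ and $b_k=\phi_{k-1,k}$. States and adjoints are constant on each subinterval, with $x_0=0$ and $\lambda_K=x_K$. Hence $\mathcal T$ acts by

$$
a_1\leftarrow-b_1,\qquad a_{k+1}\leftarrow a_k,\qquad b_k\leftarrow b_{k+1}\quad(0<k<K),\qquad b_K\leftarrow\rho\,a_K,
$$

where $\rho:=(1+\gamma)/(1-\gamma)>1$. This is a cyclic shift of length $2K$ whose weights have product $-\rho$. It has the eigenvalue $\rho^{1/(2K)}e^{i\pi/(2K)}$, with real part

$$
1+\frac{\ln\rho}{2K}+O(K^{-2}).
$$

For large $K$, this exceeds one. The relaxed map then also has an eigenvalue with real part greater than one, for every $\varepsilon\in(0,1)$. Outside a proper subspace of initial data, the increments of $\phi$ are therefore unbounded. They are fixed linear combinations of the jumps. □

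**5.2. Discretized Integer Controls.** If $U$ and $X_0$ are finite and $N<\infty$, then $\mathcal W$ is finite. Optimal subproblem solutions then need not satisfy the maximum condition, on which the convergence proof in [5] rests. Parts (a) and (b) of Theorem 2 do not use this condition, and they can be strengthened.

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal W$ be finite. Then $J(w^\ell)$ is eventually constant, $\xi^\ell$ converges, and $r_\ell=O(q^\ell)$. The factor $q<1$ depends only on $M$, $T$, and $\tau$, while the implied constant may depend on the run.*

*Proof.* Let $\mathcal E^\infty:=\lim_\ell\mathcal E^\ell$. By Theorem 2, $J(w^\ell)\to\mathcal E^\infty$. Since $J$ takes finitely many values, $J(w^\ell)=\mathcal E^\infty$ for all large $\ell$. For these indices, $\mathcal E^\ell-\mathcal E^\infty\le C\gamma r_\ell^2$, where we may take $C\ge1/\Lambda$. Then (26) gives

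$$
\mathcal E^{\ell+1}-\mathcal E^\infty\le\Big(1-\frac{\tau}{2C}\Big)(\mathcal E^\ell-\mathcal E^\infty),\qquad r_\ell^2\le\frac{2}{\tau\gamma}(\mathcal E^\ell-\mathcal E^\infty).
$$

Thus $r_\ell$ decays geometrically, and the step lengths $\|\xi^{\ell+1}-\xi^\ell\|=\tau\gamma r_\ell$ are summable. □

**5.3. Linear Dynamics with Convex Endpoint Costs.** For linear dynamics, the energy is convex even if $U$ is not. This gives rates to the global optimum and permits acceleration.

**Corollary 2.** *In the setting of Theorem 2, let $f(x,u)=Ax+Bu+c$ and $L=L(u)$. Let $U$ be compact, $X_0$ compact and convex, and $\varphi_0,\varphi_{\mathrm f}$ continuous and convex. Suppose that $N=\infty$ and that the subproblems are solved exactly. Then*

$$
J(w^{\ell+1})-J^*\le\frac{C}{\tau\gamma\ell}.
$$

*If Step 5 is replaced by Nesterov's accelerated gradient step for $\mathcal E$ in the norm (8), with step size $\gamma/\Lambda$, then $\ell+1$ parallel rounds yield a decision $w$ with $J(w)-J^*\le C/(\gamma\ell^2)$.*

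*Proof.* The bound on $\xi$ enters Lemmas 1 and 2 only through $\Phi_k''$, which vanishes here. Both lemmas therefore hold on all of $\mathbb R^{nK}$.

The control $u_k$ affects $G_k$ only through the vector

$$
\int_{t_k}^{t_{k+1}}\big(e^{(t_{k+1}-t)A}Bu_k,\;L(u_k)\big)\,\mathrm dt.
$$

By Aumann's theorem, the set of these integrals over all measurable $U$-valued functions is convex and compact [1]. For fixed $h$, the payoff $G$ is continuous and jointly convex in $\xi$, $z$, and these vectors. Taking the supremum over $h$ and then minimizing over a compact convex set shows that $\mathcal E$ is convex and that the subproblems have solutions. By the same compactness, (1) has a solution $w^*$. Its data $\xi^{w^*}$ minimize $\mathcal E$ by Lemma 3.

If $w$ solves the subproblems for $\xi$, then (19) is a quadratic upper bound for $\mathcal E$ that is attained at $\xi$. A convex function with such a bound at every point is differentiable, and its gradient has Lipschitz constant $\Lambda/\gamma$ in the norm (8) [14, Theorem 2.1.5]. This gradient is $p$, so Step 5 is a gradient step of size $\tau\gamma$.

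After $\ell$ steps, the gradient method and its accelerated version have objective errors at most

$$
\frac{\|\xi^1-\xi^{w^*}\|^2}{2\tau\gamma\ell}\qquad\text{and}\qquad\frac{2\Lambda\|\xi^1-\xi^{w^*}\|^2}{\gamma(\ell+1)^2},
$$

respectively [2, Theorems 3.1 and 4.4]. The functions $x^w+\Gamma\lambda^w$ are uniformly bounded and uniformly Lipschitz, so $\|\xi^1-\xi^{w^*}\|\le C$. Solving the subproblems at the last iterate $\xi$ gives a decision with $J(w)\le\mathcal E(\xi)$. □

## 6. Conclusion

With minimizing virtual controls, globally optimal subproblem solutions of a nonlinear problem may be impossible to join. With maximizing virtual controls and graded weights, their values add up to an upper bound on the cost whose infimum is the optimal value. For problems with a free terminal state that satisfy Assumption 1, descent on this bound gives a convergent time-domain decomposition for arbitrary control sets, with an iteration bound that does not deteriorate under refinement of the partition.

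Hard terminal constraints, which [5] admits in the linear case, and state constraints are not covered. In the nonlinear case, we guarantee approximate necessary conditions, not convergence to a minimum. Our parameters come from worst-case Gronwall estimates, and we have not tested the method numerically. Since the energy can be evaluated in parallel, adaptive choices of the weights and of the step size are a natural next step.

## References

[1] R. J. Aumann. "Integrals of set-valued functions." In: *Journal of Mathematical Analysis and Applications* 12.1 (1965), pp. 1–12.

[2] A. Beck and M. Teboulle. "A fast iterative shrinkage-thresholding algorithm for linear inverse problems." In: *SIAM Journal on Imaging Sciences* 2.1 (2009), pp. 183–202.

[3] L. Bhan, M. W. Mahoney, and S. Na. *An Adaptive, Parallel, and Inexact Newton Method for Large-scale Nonlinear Optimal Control.* 2026. arXiv:2609.33206.

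[4] M. J. Gander, F. Kwok, and J. Salomon. "ParaOpt: A parareal algorithm for optimality systems." In: *SIAM Journal on Scientific Computing* 42.5 (2020), pp. A2773–A2802.

[5] F. M. Hante, R. Krug, and M. Schmidt. *Time-Domain Decomposition for Mixed-Integer Optimal Control Problems.* Version of November 24, 2022.

[6] A. I. Konnov and V. F. Krotov. "On global methods for the successive improvement of control processes." In: *Automation and Remote Control* 60.10 (1999), pp. 1427–1436.

[7] R. Krug, G. Leugering, A. Martin, M. Schmidt, and D. Weninger. "Time-Domain Decomposition for Optimal Control Problems Governed by Semilinear Hyperbolic Systems." In: *SIAM Journal on Control and Optimization* 59.6 (2021), pp. 4339–4372.

[8] J. E. Lagnese and G. Leugering. "Time-domain decomposition of optimal control problems for the wave equation." In: *Systems & Control Letters* 48.3–4 (2003), pp. 229–242.

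[9] Y. Maday, M.-K. Riahi, and J. Salomon. "Parareal in time intermediate targets methods for optimal control problems." In: *Control and Optimization with PDE Constraints.* Birkhäuser, 2013, pp. 79–92.

[10] Y. Maday, J. Salomon, and G. Turinici. "Monotonic parareal control for quantum systems." In: *SIAM Journal on Numerical Analysis* 45.6 (2007), pp. 2468–2482.

[11] D. Q. Mayne and E. Polak. "First-order strong variation algorithms for optimal control." In: *Journal of Optimization Theory and Applications* 16 (1975), pp. 277–301.

[12] S. Na, M. Anitescu, and M. Kolar. *A Fast Temporal Decomposition Procedure for Long-horizon Nonlinear Dynamic Programming.* 2021. arXiv:2107.11560.

[13] S. Na, S. Shin, M. Anitescu, and V. M. Zavala. *On the Convergence of Overlapping Schwarz Decomposition for Nonlinear Optimal Control.* 2020. arXiv:2005.06674.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, 2004.

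[15] D. M. Reich, M. Ndong, and C. P. Koch. "Monotonically convergent optimization in quantum control using Krotov's method." In: *The Journal of Chemical Physics* 136 (2012), 104103.
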